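# SECOND-ORDER NECESSARY CONDITIONS WHEN SEVERAL CONSTRAINT GRADIENTS VANISH

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

A first-order multiplier rule says nothing about a point where the gradients of the equality constraints are linearly dependent, since it holds there whatever the cost may be. Messerli and Polak [1] showed that a second derivative can stand in for one missing gradient. They worked with the following canonical form, which covers nonlinear programming and discrete optimal control.

**(1) Basic Problem:** Given twice continuously differentiable functions $f:E^n\to E^1$ and $r:E^n\to E^m$, and a set $\Omega\subset E^n$, minimize $f(x)$ subject to $x\in\Omega$ and $r(x)=0$.

Local minimizers will count as optimal solutions. The set $\Omega$ enters only through the following approximation.

**(2) Definition:** A nonempty open convex cone $C\subset E^n$ is an *inner cone* of $\Omega$ at $\hat x$ if, for each compact $K\subset C$, we have $\hat x+\epsilon K\subset\Omega$ for all small $\epsilon>0$.

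By [1, lemma (22)] and Carathéodory's theorem, the interior of any conical approximation in the sense of [1] is an inner cone, if it is not empty.

Let $\hat x$ be feasible and let $c$ be the corank of $\partial r(\hat x)/\partial x$. After an invertible linear change of the constraints, $\nabla r^1(\hat x),\dots,\nabla r^c(\hat x)$ vanish and the other constraint gradients are linearly independent. We assume this throughout, and put

$$
q^i(x)=\Big\langle x,\frac{\partial^2r^i}{\partial x^2}(\hat x)x\Big\rangle,\qquad Q=(q^1,\dots,q^c),\qquad V=\{x\mid\langle\nabla r^i(\hat x),x\rangle=0,\ i>c\}.\tag{3}
$$

Let $\varphi(x)=\langle\nabla f(\hat x),x\rangle$ if $\nabla f(\hat x)\ne0$, and $\varphi(x)=\langle x,\frac{\partial^2f}{\partial x^2}(\hat x)x\rangle$ otherwise. In $E^{m+1}$ consider the ray $R=\{(y^0,0,\dots,0)\mid y^0\le0\}$ and the set

$$
L=\big\{\big(\varphi(x),\,Q(x),\,\langle\nabla r^{c+1}(\hat x),x\rangle,\dots,\langle\nabla r^m(\hat x),x\rangle\big)\ \big|\ x\in C\big\}.\tag{4}
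$$

Of the two major theorems of [1], we are concerned with the one on zero gradients.

**(5) Theorem** [1, theorem (27)]: If $\hat x$ is optimal and $c\le1$, then $R$ does not meet the interior of $L$.

This paper examines how far the restriction $c\le1$ can be removed. The results are as follows.

- **Two vanishing gradients.** If $\nabla f(\hat x)\neq0$, the theorem holds for $c=2$ with no further assumption. If $\nabla f(\hat x)=0$, it holds for $c=2$ provided that $C=E^n$ and that $q^1,q^2$ have no common linear factor on $V$.
- **Any number of vanishing gradients.** One of the forms $q^i$ may be arbitrary if all nontrivial combinations of the others have rank above $6c^2+4c$. When $\nabla f(\hat x)\ne0$, two may be arbitrary if all nontrivial combinations of the others have at least $14c$ positive squares. Rank and squares are counted on a subspace of $V$ that is orthogonal to $\nabla f(\hat x)$ and along which $C$ is invariant.
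- **A stronger conclusion.** In these cases, when $\nabla f(\hat x)\neq0$, the map $Q$ omits a whole ray of values on the descent directions in $C\cap V$. No stronger condition can be drawn from the data in (4).
- **Limits.** Without further assumptions the theorem is false for $c=3$, and also for $c=2$ when $\nabla f(\hat x)=0$. The orders $c^2$ and $c$ of the two bounds cannot be lowered.

Section II reviews related work. Section III states the main results, theorems (9) and (10), with corollaries and counterexamples. The two theorems are proved in Section IV.

## II. A SHORT SURVEY OF RELATED CONDITIONS

The *index* of a quadratic form will mean its number of positive squares. A combination of forms is *nontrivial* if its coefficients are not all zero. A zero of a quadratic map is *regular* if the derivative there is onto.

Messerli and Polak prove theorem (5) by finding a regular zero of $Q|_V$ in $C$ at which $\varphi<0$. In any corank such a zero rules out optimality. This is the basis of the 2-regularity conditions of Avakov [2], extended to inequality constraints in [3]. Those conditions test one given zero at a time, and can be met with a zero cost multiplier when that zero is not regular. The standard existence result for regular zeros comes from the index theory of Agrachev and Sarychev.

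**(6) Lemma** [4, Chapter 20]: Let $P$ be a quadratic map from a finite dimensional space into $E^p$. If $\langle\lambda,P\rangle$ has index at least $p$ for every $\lambda\neq0$, then $P$ has a regular zero.

In the dual direction, Arutyunov [5] showed that the multiplier in the usual second-order condition can be chosen with a Hessian of index at most $c$; see [6,8] for refinements and for set constraints. This condition is informative under his hypothesis of 2-normality, which says that the relevant multipliers of small index generate a pointed cone. It holds automatically when a nontrivial combination of the $q^i$ and its negative both have small index. Further sufficient conditions for regular zeros are given by Arutyunov and Karamzin [7].

Theorem (5) is of a different kind. It deduces solvability of the true constraints from the mere fact that the model takes enough values, and so it asserts a form of stability. The topological approach to such questions is developed by Agrachev [9]. Arutyunov and Zhukovskiy [10] give conditions under which surjectivity of a quadratic map on a whole space is stable, and examples in which it is not.

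These works are the closest to ours. In particular, the case in which *all* $c$ forms have large rank is essentially a consequence of 2-normality. To our knowledge, the new points are the treatment of two arbitrary forms on an arbitrary open convex cone, the admission of one or two arbitrary forms in every corank, and the limits established in Section III.

We shall also use the following form of Finsler's lemma.

**(7) Lemma** (see [11]): If $p,q$ are quadratic forms, $q$ is indefinite, and $p\ge0$ wherever $q=0$, then $p+\kappa q\ge0$ everywhere for some real $\kappa$.

## III. NECESSARY CONDITIONS FOR SEVERAL VANISHING GRADIENTS

From now on $c\ge2$, and $C$ is an inner cone of $\Omega$ at $\hat x$.

**(8) Definition:** Let $\Lambda$ be a subspace of $V$.

(i) The *rank condition* holds on $\Lambda$ if every nontrivial combination of $q^2,\dots,q^c$ has rank greater than $6c^2+4c$ on $\Lambda$.

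(ii) For $d=1,2$, the *index condition with $d$ exceptions* holds on $\Lambda$ if every nontrivial combination of $q^{d+1},\dots,q^c$ has index at least $14c$ on $\Lambda$.

Nothing is required of the excepted forms. The first $c$ constraints may be recombined linearly before these conditions are tested.

**(9) Theorem:** Let $\hat x$ be optimal for the Basic Problem (1). Let $\Lambda$ be a subspace of $V$, orthogonal to $\nabla f(\hat x)$, with $C+\Lambda=C$. Then $R$ does not meet the interior of $L$ in each of the following cases:

(i) $\nabla f(\hat x)\neq0$, and either $c=2$ or the index condition with two exceptions holds on $\Lambda$;

(ii) the rank condition, or the index condition with one exception, holds on $\Lambda$;

(iii) $c=2$, $C=E^n$, and $q^1,q^2$ have no common linear factor on $V$.

On a convex cone of descent directions more is true.

**(10) Theorem:** Let $\hat x$ be optimal for the Basic Problem (1). Let $D\subset C\cap V$ be a convex cone, open in $V$, on which $\varphi<0$. If $c>2$, assume that the rank condition, or the index condition with two exceptions, holds on a subspace $\Lambda\subset V$ with $D+\Lambda=D$. Then there is a nonzero $v\in E^c$ such that $Q(x)\ne v$ for all $x\in D$.

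Since $D$ is a cone, every positive multiple of $v$ is omitted as well. When $\nabla f(\hat x)\ne0$ we may take for $D$ the whole cone
$$D_0=\{x\in C\cap V\mid\varphi(x)<0\}.$$
The conclusion then exhausts the information in the data of (4).

**(11) Proposition:** Suppose that $\nabla f(\hat x)\ne0$ and that $Q$ omits some $v\neq0$ on $D_0$. Then the origin is optimal for a polynomial problem with the same $C$, the same gradients and the same $Q$.

*Proof:* Take $\Omega=C\cup\{0\}$ and the cost $\varphi$. Impose the constraints $\frac12Q(x)-\|x\|^4v=0$ and $\langle\nabla r^i(\hat x),x\rangle=0$ for $i>c$. A feasible point of negative cost would lie in $D_0$, and $Q$ would map it to a positive multiple of $v$. ∎

Messerli and Polak ask when multipliers can be chosen independently of the direction. The next two corollaries give such multipliers; the second extends their theorem (34).

**(12) Corollary:** Let $\Omega=\{x\mid g(x)\le0\}$, where $g:E^n\to E^k$ is continuously differentiable. Suppose that $\hat x$ is optimal and $c=2$. Then there is a basis $\lambda,\mu$ of $E^2$ such that
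$$\langle\lambda,Q(x)\rangle=0\quad\text{implies}\quad\langle\mu,Q(x)\rangle\le0$$
for all $x\in V$ satisfying $\langle\nabla f(\hat x),x\rangle<0$ and $\langle\nabla g^j(\hat x),x\rangle<0$ for the active $j$.

*Proof:* We may assume that such $x$ exist. The inequalities for $g$ then define an inner cone. Apply theorem (10) to $D_0$, and take $\mu=v$ and a nonzero $\lambda\perp v$. ∎

**(13) Corollary:** In any of the cases of theorem (9), if $L$ is convex, then there is a nonzero $\psi\in E^{m+1}$ with $\psi^0\le0$ and $\langle\psi,y\rangle\le0$ on $L$.

*Proof:* The origin lies in the closure of $L$. If $L$ has an interior, separate it from $R$. Otherwise take a suitably signed normal to a hyperplane containing $L$. ∎

In the examples below $\hat x=0$, $z$ is a complex variable, and $\Omega=C=E^n$ unless stated otherwise. The first shows that theorem (9) reaches points that the conditions of Section II do not exclude.

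**(14) Example:** Let $x=(t,z)$, $f=t$, and $r^1+ir^2=z^2+o(\|x\|^2)$. Every nontrivial combination of $q^1,q^2$ has index one, so the multiplier rules with index bounds are satisfied. Also $Q$ has no regular zero. Yet $L=E^3$, so by theorem (9) the origin is not optimal, whatever the remainder.

The remaining examples mark the limits of the theorem.

**(15) Example** (three vanishing gradients): Let $x=(t,a,w,z)$ with $t,a$ real and $w\in E^N$, $N\geq0$. Put
$$f=t,\qquad r^1+ir^2=(a+it^2)z,\qquad r^3=a^2+\|w\|^2-|z|^2+t^4.$$
If $t\ne0$, the first two constraints give $z=0$, and then $r^3>0$. So the origin is optimal. The classical map $(a,z)\mapsto(az,a^2-|z|^2)$ is onto $E^3$, so $L=E^4$.

Thus $c=2$ cannot be replaced by $c=3$ in (9)(i). Since $q^3$ has rank $N+3$ on $\{t=0\}$, the rank condition cannot allow two exceptions either, however large its bound.

**(16) Example** (vanishing cost gradient): Neither restriction in (9)(iii) can be dropped. First let
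$$f=a^2-|z|^2,\qquad r^1+ir^2=(a+i|z|^2)z.$$
Feasibility means $z=0$, so the origin is optimal, while $L=E^3$. Here $q^1,q^2$ share the factor $a$.

Next let $x=(a,b,\alpha,\beta)$, $C=\{|\alpha|<\beta\}$, $\Omega=C\cup\{0\}$, and
$$f=\beta^2-2\alpha^2,\qquad r^1=a\alpha+b\beta,\qquad r^2=ab-\alpha^3.$$
Now there is no common factor. On $C$, the equation $r^1=0$ gives $r^2=-\alpha(a^2/\beta+\alpha^2)$. Hence feasible points have $\alpha=0$, and the origin is optimal.

Given $(y^0,y^1,y^2)$ with $y^0<0$, choose $|\alpha|<\beta$ with $\beta^2-2\alpha^2=y^0$ and $\alpha y^2\le0$. Take for $a\alpha$ and $b\beta$ the roots of $T^2-y^1T+\alpha\beta y^2$, which are real. Then $a\alpha+b\beta=y^1$ and $ab=y^2$. So $L$ contains the half-space $y^0<0$.

**(17) Example** (the orders of the bounds): Let $c=4s$ with $s\ge5$. We show that theorems (9) and (10) fail if the rank bound in (8) is lowered to $c^2/8-3c/2$, or the index bound to $c/2-4$.

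The variables are $\xi\in E^s$, $\sigma\in E^1$, and $u=(u_{ij})$ with $1\le i\le s$, $0\le j\le2s$. Write $u_i$ for the $i$-th row of $u$, and put $\tau=\sum\xi_i$ and $\eta=\sum i\xi_i$. Let $E_0\subset E^s$ be the hyperplane of vectors with coordinate sum zero, and let $a_i$ be the projection of the unit vector $e_i$ on $E_0$. Define
$$N=\|u\|^2+\sigma^2-\tau^2,\qquad A=\sum_i\|u_i\|^2a_i,\qquad \Gamma_i=\xi_i(\eta-i\tau),\qquad\Theta_j=\sum_i\xi_iu_{ij}.$$
Both $A$ and $\Gamma$ take values in $E_0$, so $(N,A,\Gamma,\Theta)$ takes values in a space of dimension $c$. Put
$$S=(N,A,\Gamma,\Theta)+\sum_{j\ge1}\sum_iu_{ij}^2\,g_{ij}.$$
Here $\|g_{ij}\|\le\delta$ for a small $\delta>0$, and $\sum_ig_{ij}=0$ for each $j$. We choose the $g_{ij}$ so that any $c$ of the $2s(s-1)$ vectors $(1,a_i,0,0)+g_{ij}$, with $i<s$ and $j\ge1$, are independent. The problem is
$$f=-\tau,\qquad r=S-\Big(0,\ \tau^2\sum_i\xi_ia_i,\ 0,\ 0\Big).$$
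Thus $Q=2S$, and we take $\Lambda=\{\tau=0\}$.

*Rank and index.* On the space of the variables $u$, a nontrivial combination of the components of $S$ is diagonal. It has at least $2s(s-1)-c+1>c^2/8-3c/2$ nonzero coefficients. If it does not involve the first component, its coefficients in each column $j\ge1$ sum to zero. At most four of these columns vanish entirely, since $5(s-1)\ge c$. So its index is at least $2s-4=c/2-4$.

*The origin is optimal.* Suppose a feasible point has $\tau=\kappa>0$, and divide it by $\kappa$. The new point has $\tau=1$ and $S=(0,\kappa\sum\xi_ia_i,0,0)$. The constants in the following estimates depend only on $s$.

The first equation gives $\|u\|^2\le2$, so $\Gamma=O(\delta)$. At most one $i$ satisfies $|\eta-i|<1/2$, and hence $\xi=e_i+O(\delta)$ for some $i$. The equations for $\Theta$ now give $u_i=O(\delta\|u\|)$. For $l\ne i$, those for $A$ give
$$\|u_l\|^2-\|u_i\|^2+O(\delta\|u\|^2)=\kappa(\xi_l-\xi_i)<0.$$
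Summing over $l\neq i$ yields $(1+O(\delta))\|u\|^2<0$, which is impossible for small $\delta$.

*The ray meets the interior of $L$.* By homogeneity it suffices to solve $S=y$, $\tau=1$ for every small $y=(y_N,y_A,y_\Gamma,y_\Theta)$. Let $K_i$ be the cone generated by the $a_l$ with $l\ne i$. These cones cover $E_0$, and $-a_i$ is interior to $K_i$. Choose $i$ with $y_A\in K_i$, and set $u_{lj}=0$ for $l\ne i$, $j\ge1$.

The equations for $\Gamma,\Theta_1,\dots,\Theta_{2s}$ then involve only $\xi$ and $u'=(u_{ij})_{j\ge1}$. On $\{\tau=1\}$ their Jacobian at $(e_i,0)$ is invertible, so they have a solution near that point. The equation for $A$ becomes
$$\sum_lu_{l0}^2a_l=y_A-\|u'\|^2a_i+O(\delta\|u'\|^2).$$
For small $\delta$ the right side lies in $K_i$, so it equals $\sum_{l\ne i}b_la_l$ with small $b_l\ge0$. The choice $u_{l0}=(b_l+u_{i0}^2)^{1/2}$, $l\neq i$, satisfies this equation for every $u_{i0}$. Since $\xi$ is near $e_i$, the intermediate value theorem gives a small $u_{i0}$ satisfying the equation for $\Theta_0$. Finally the equation for $N$ is solved by a $\sigma$ near $1$.

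## IV. DERIVATION OF THE MAIN THEOREMS

We write $b^i$ for the symmetric bilinear form of $q^i$, and $B=(b^1,\dots,b^c)$. The first lemma is the standard passage from the model to the problem, by means of the Brouwer degree.

**(18) Lemma:** Let $T\subset E^c$ be a compact convex set with interior, and let $\gamma:T\to C\cap V$ be continuous. Suppose that $Q\circ\gamma$ does not vanish on $\partial T$ and has nonzero degree at $0$. Suppose also that $\varphi\circ\gamma<0$ at the zeros of $Q\circ\gamma$. Then $\hat x$ is not optimal. In particular, $\hat x$ is not optimal if $Q|_V$ has a regular zero in $C$ at which $\varphi<0$.

*Proof:* Let $J$ be a linear right inverse of $x\mapsto(\langle\nabla r^i(\hat x),x\rangle)_{i>c}$. Take a closed ball $U$ about $0\in E^{m-c}$ so small that $\gamma(T)+JU\subset C$ and $Q\neq0$ on $\gamma(\partial T)+JU$. For small $\epsilon>0$, the points
$$x_\epsilon(p,\eta)=\hat x+\epsilon(\gamma(p)+J\eta),\qquad(p,\eta)\in T\times U,$$
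lie in $\Omega$.

Multiply the first $c$ components of $r(x_\epsilon)$ by $2\epsilon^{-2}$ and the others by $\epsilon^{-1}$. The result converges uniformly to $(Q(\gamma(p)+J\eta),\eta)$. Shrinking $J$ to zero deforms this map into $(Q(\gamma(p)),\eta)$ without zeros on the boundary, so its degree is nonzero.

Hence $r(x_\epsilon(p_\epsilon,\eta_\epsilon))=0$ for some $(p_\epsilon,\eta_\epsilon)$. Along a sequence $\epsilon\to0$ these points tend to some $(p,0)$ with $Q(\gamma(p))=0$. Then $\varphi(\gamma(p))<0$, and Taylor's formula shows that the corresponding feasible points eventually have cost below $f(\hat x)$.

At a regular zero, let $\gamma$ parametrize a small disc transverse to the kernel of the derivative. ∎

For the rest of this section all forms are restricted to $V$.

### Two forms on a convex cone

**(19) Lemma:** Let $q$ be an indefinite form. The points where its derivative is nonzero are dense in $\{q=0\}$. If a nonzero linear function $a$ vanishes on a nonempty relatively open subset of $\{q=0\}$, then $a$ divides $q$.

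*Proof:* For the first claim, add to a point of the kernel of $q$ a small zero of $q$ lying outside the kernel. It follows that the given subset contains a piece of smooth hypersurface. That piece is open in $\ker a$, so $q$ vanishes on $\ker a$. ∎

The next lemma replaces lemma (48) of [1]. By example (14), it cannot assert that a regular zero exists. The device of following two forms along a segment goes back to Dines [12].

**(20) Lemma:** Let $D$ be an open convex cone in $V$, and let $G=(q^1,q^2)$ take every nonzero value of $E^2$ on $D$. Then $D$ contains a triangle on whose boundary $G$ does not vanish and has nonzero winding number.

*Proof:* The hypothesis implies that every nontrivial combination of $q^1,q^2$ is indefinite.

*Step 1: a common factor.* Suppose $G(x)=a(x)Ax$, with $a$ a linear function and $A:V\to E^2$ linear. Then $A$ is onto, so $A(D)$ is an open convex cone. If it omitted $0$, it would miss a line through $0$, and $G$ would omit the nonzero points of that line. So $D$ meets $\ker A$.

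The function $a$ is not a combination of the components of $A$, since otherwise $a^2$ would be a combination of $q^1,q^2$. Hence some $x\in D\cap\ker A$ has $a(x)\neq0$. This is a regular zero of $G$, and a small transverse triangle about it has the required property.

*Step 2: reduction to loops.* We may now assume that $q^1,q^2$ are coprime. Then $Z=G^{-1}(0)$ has codimension at least two, and $D\setminus Z$ is connected. It suffices to find a loop in $D\setminus Z$ with nonzero winding number.

Indeed, such a loop may be taken polygonal. The lines joining its vertices to points of $Z$ fill a set of dimension less than $\dim V$. Choose a point of $D$ outside this set and join it to the vertices. The winding numbers of the resulting triangles add up to that of the loop, so one of them is nonzero.

*Step 3: a continuous argument.* Suppose all loops have winding number zero. Identifying $E^2$ with the complex plane, we have $G=|G|e^{i\theta}$ on $D\setminus Z$, with $\theta$ real and continuous. For real $\alpha$ put
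$$q_\alpha=\operatorname{Im}(e^{-i\alpha}G)=|G|\sin(\theta-\alpha),$$
and let $b_\alpha$ be its bilinear form.

A local extremum of $\theta$ with value $\alpha$ would be a local extremum of the indefinite form $q_\alpha$, which is impossible. So the range of $\theta$ is an open interval. It meets every class modulo $2\pi$, and therefore has length greater than $2\pi$. Thus, for all $\alpha$ in some open interval $I$, the sets
$$U_\alpha=\theta^{-1}(\alpha),\qquad U_\alpha'=\theta^{-1}(\alpha+2\pi)$$
are nonempty. Both are relatively open in $\{q_\alpha=0\}$.

We claim that $b_\alpha(x,x')=0$ for $x\in U_\alpha$ and $x'\in U'_\alpha$. The segment between these points lies in $D$, and on it
$$q_\alpha((1-t)x+tx')=2t(1-t)\,b_\alpha(x,x').$$
If $b_\alpha(x,x')\ne0$, then $q_\alpha$ has no zero inside the segment. The segment then avoids $Z$, and $\theta$ passes from $\alpha$ to $\alpha+2\pi$ without taking the value $\alpha+\pi$. This proves the claim.

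For $x\in U_\alpha$ outside the kernel of $q_\alpha$, lemma (19) now shows that $b_\alpha(x,\cdot)$ divides $q_\alpha$. Hence $q_\alpha$ has rank two for $\alpha\in I$. Minors depend polynomially on the coefficients, so every combination of $q^1,q^2$ has rank at most two.

*Step 4: forms of rank two.* Write $q^1=a_1a_2$ and $q^2=a_3a_4$, each with independent linear factors. Let $x\neq0$ lie in the kernel of $q^1$. On the span of $x$ and a plane where $q^1$ is nondegenerate, the determinant of $q^1+tq^2$ is $\kappa\,t\,q^2(x)+O(t^2)$ with $\kappa\ne0$. So $q^2$ vanishes on the kernel of $q^1$, and one of its factors, say $a_3$, lies in the span of $a_1,a_2$.

Symmetrically, a factor of $q^1$ lies in the span of $a_3,a_4$. If the two spans were different, that factor would be proportional to $a_3$, contrary to coprimality. Hence $G=G_0\circ A$, where $A=(a_1,a_2)$ and $G_0:E^2\to E^2$ vanishes only at $0$.

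The function $\theta$ is constant on the convex set $D\cap A^{-1}(\rho)$ for each open ray $\rho$. So $\theta=\theta_0\circ A$, with $\theta_0$ continuous and constant on rays. Take $x\in U_\alpha$ and $x'\in U'_\alpha$. The vectors $Ax$ and $Ax'$ are mutually orthogonal zeros of a nondegenerate binary form, so they are proportional. They point in opposite directions, because $\theta(x)\ne\theta(x')$.

Therefore $0\in A(D)$, and $A(D)=E^2$. On the unit circle, $\theta_0(-y)-\theta_0(y)$ is continuous, odd, and an integer multiple of $2\pi$. So it vanishes, contradicting $\theta(x')-\theta(x)=2\pi$. ∎

### Removing the forms of large rank or index

We use three elementary facts. The index is subadditive. It is lower semicontinuous. Passing to a subspace of codimension $j$ lowers the index by at most $j$ and the rank by at most $2j$.

**(21) Definition:** Let $P:V\to E^p$ be quadratic, with $1\le p\le c$. A unit vector $\lambda\in E^p$ is *small* on a subspace $\Lambda$ if $\langle\lambda,P\rangle$ has index at most $2c$ on $\Lambda$. The map $P$ is *pointed* on $\Lambda$ if $0$ is not in the convex hull of the small vectors.

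This is Arutyunov's 2-normality [5] with a larger bound on the index.

**(22) Lemma:** If $P$ is pointed on $\Lambda$, there are $v\ne0$ and $K>0$ with the following property. Every subspace $\Lambda'\subset\Lambda$ of codimension at most $2c+1-p$ contains a point $w$ with $\|w\|\le K$ and $P(w)=v$, at which the derivative of $P|_{\Lambda'}$ is onto.

*Proof:* The small vectors form a compact set, so some $v\neq0$ has $\langle\lambda,v\rangle<0$ for all of them. If $\lambda\ne0$ and $\langle\lambda,v\rangle\ge0$, then $\langle\lambda,P\rangle$ has index at least $p$ on $\Lambda'$. If $\langle\lambda,v\rangle<0$, then $-\langle\lambda,v\rangle\|z\|^2$ has index $p$ on $E^p$. By lemma (6), the map $P(w)-\|z\|^2v$ on $\Lambda'\times E^p$ has a regular zero $(w,z)$.

If $z\ne0$, the derivative of $P$ at $w$ sends $w$ to $2\|z\|^2v$. Its restriction to $\Lambda'$ is therefore onto, and $w/\|z\|$ is the required point. If $z=0$, that restriction is onto and $P(w)=0$. We then solve $P=\epsilon^2v$ near $w$ and rescale.

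By the implicit function theorem, these solutions persist in all nearby subspaces of the same dimension. Compactness of the Grassmannians gives a common bound $K$. ∎

**(23) Lemma:** Suppose $P$ is not pointed on $\Lambda$. Let $M\subset E^p$ be a subspace of codimension $d$ such that $\langle\lambda,P\rangle$ has index greater than $2c(d+1)$ on $\Lambda$ for every nonzero $\lambda\in M$. Then for some $\lambda\notin M$ the form $\langle\lambda,P\rangle$ has rank at most $2c(d+1)$ on $\Lambda$.

*Proof:* Apply Carathéodory's theorem in $E^p/M$. It gives small vectors $\lambda_0,\dots,\lambda_d$ and weights $t_i\ge0$, with $t_0>0$, such that $\sum t_i\lambda_i\in M$. The corresponding form has index at most $2c(d+1)$, so $\sum t_i\lambda_i=0$. Thus $\langle\lambda_0,P\rangle$ has at most $2c$ positive squares and at most $2cd$ negative squares. Being small, $\lambda_0$ is not in $M$. ∎

**(24) Lemma:** Suppose that one of the conditions in (8) holds on $\Lambda$. After an invertible linear change of $q^1,\dots,q^c$, one of the following is true:

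(a) $Q$ is pointed on $\Lambda$;

(b) on some subspace $\Lambda_1\subset\Lambda$, the form $q^1$ vanishes and $(q^2,\dots,q^c)$ is pointed;

(c) on some subspace $\Lambda_2\subset\Lambda$, the forms $q^1,q^2$ vanish and every nontrivial combination of $q^3,\dots,q^c$ has index at least $4c$.

Under the rank condition, or the index condition with one exception, (a) or (b) is true.

*Proof:* Assume that (a) fails.

*Rank condition.* Lemma (23), with $M=\{0\}$, gives a nontrivial combination of rank at most $2c(c+1)$ on $\Lambda$. It must involve $q^1$, so we may take it as the new $q^1$. Let $\Lambda_1$ be the kernel of $q^1|_\Lambda$. On $\Lambda_1$, nontrivial combinations of $q^2,\dots,q^c$ have rank greater than
$$6c^2+4c-4c(c+1)=2c^2.$$
By lemma (23) with $p=d=c-1$, the map $(q^2,\dots,q^c)$ is pointed there.

*One exception.* Lemma (23), with $d=1$, gives a new $q^1$ of rank at most $4c$ on $\Lambda$. On its kernel $\Lambda_1$, nontrivial combinations of the other forms have index at least $10c$. There are no small vectors for these forms, so (b) holds.

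*Two exceptions.* Lemma (23), with $d=2$, gives a combination of rank at most $6c$ on $\Lambda$ that involves $q^1$ or $q^2$. Exchanging these two if necessary, we take it as the new $q^1$. On its kernel $\Lambda_1$, nontrivial combinations of $q^3,\dots,q^c$ have index at least $8c$. If $(q^2,\dots,q^c)$ is pointed on $\Lambda_1$, we have (b). Otherwise lemma (23), with $d=1$, gives a new $q^2$ of rank at most $4c$ on $\Lambda_1$. The kernel $\Lambda_2$ of $q^2|_{\Lambda_1}$ satisfies (c). ∎

**(25) Lemma:** Let $W$ be open in $V$. Suppose that for every nonzero $y\in E^c$ and every $K>0$ there are $\epsilon>0$ and $x\in V$ such that:

(i) $Q(x)=\epsilon^2y$;

(ii) for each $w\in\Lambda$ with $\|w\|\le K$, at least one of the points $x\pm\epsilon w$ lies in $W$.

If (24)(a) or (24)(b) holds, then $Q$ has a regular zero in $W$.

*Proof:* In case (a), take $v,K$ from lemma (22) for $Q$, and then $x,\epsilon$ for $y=-v$. The subspace $\Lambda'=\{w\in\Lambda\mid B(x,w)=0\}$ has codimension at most $c$ in $\Lambda$. With $w\in\Lambda'$ given by lemma (22), both points $x\pm\epsilon w$ are regular zeros of $Q$. One of them lies in $W$.

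In case (b), take $v,K$ from lemma (22) for $P=(q^2,\dots,q^c)$ on $\Lambda_1$, and then $x,\epsilon$ for $y=(0,-v)$. By (i), $q^1$ is indefinite on $V$, hence on some plane $F$. Put
$$\Lambda'=\{w\in\Lambda_1\mid B(x,w)=0,\ \ b^1(u,w)=0\text{ for all }u\in F\}.$$
Its codimension in $\Lambda_1$ is at most $c+2$, so lemma (22) supplies $w\in\Lambda'$. For a suitable sign, $z=x\pm\epsilon w$ lies in $W$, and $Q(z)=0$. On $\Lambda'$, the derivative of $P$ at $z$ is onto and that of $q^1$ vanishes. So $z$ is regular unless $b^1(z,\cdot)=0$.

In that event we perturb $z$, much as in [1, lemma (48)]. We have
$$q^1(z+u+w')=q^1(u)\qquad\text{for }u\in F,\ w'\in\Lambda'.$$
Take a small nonzero $u\in F$ with $q^1(u)=0$. The implicit function theorem gives a small $w'\in\Lambda'$ with $P(z+u+w')=0$. At this point of $W$, the derivative of $P$ is still onto on $\Lambda'$. The derivative of $q^1$ vanishes on $\Lambda'$ but not on $F$. So the point is a regular zero. ∎

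### Proof of Theorem (10)

Suppose that $Q$ takes every nonzero value on $D$. If $c=2$, lemmas (20) and (18) contradict optimality.

Let $c>2$ and apply lemma (24). The hypotheses of lemma (25) hold with $W=D$, since $D+\Lambda=D$. In cases (a) and (b) we therefore get a regular zero in $D$, and lemma (18) contradicts optimality.

In case (c), write $Q=(G,P)$ with $G=(q^1,q^2)$, and let $\Delta\subset D$ be the triangle of lemma (20). Let $\Lambda'$ consist of the $w\in\Lambda_2$ with $B(x,w)=0$ for the three vertices $x$ of $\Delta$. Its codimension in $\Lambda_2$ is at most $3c$, so by lemma (6) the map $P|_{\Lambda'}$ has a regular zero. It therefore has a continuous right inverse near $0\in E^{c-2}$. By homogeneity it has one, say $\omega$, on a ball as large as we please.

For $x\in\Delta$ and $\eta\in E^{c-2}$ with $\|\eta\|\le1$, put
$$\gamma(x,\eta)=x+\omega(\eta-P(x))\in D.$$
Then $Q(\gamma(x,\eta))=(G(x),\eta)$. This map has no zero on the boundary and has nonzero degree. Lemma (18) again contradicts optimality. ∎

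### Proof of Theorem (9)

Suppose that $R$ meets the interior of $L$. By homogeneity, $(-1,0,\dots,0)$ is then an interior point. Consequently,

$$
\text{for every small }y\in E^c\text{ there is }x\in C\cap V\text{ with }\varphi(x)=-1,\ Q(x)=y.\tag{26}
$$

*Case (i).* By (26), $Q(D_0)=E^c$. Since $D_0+\Lambda=D_0$, this contradicts theorem (10).

*Case (ii).* Let $W=\{x\in C\cap V\mid\varphi(x)<0\}$. Given $y$ and $K$, take $\epsilon$ small and use (26) to find $x$ with $\varphi(x)=-1$ and $Q(x)=\epsilon^2y$. Let $w\in\Lambda$ with $\|w\|\le K$. Both points $x\pm\epsilon w$ lie in $C\cap V$. If $\varphi$ is linear, it equals $-1$ at both. If it is quadratic, the mean of its two values is $-1+\epsilon^2\varphi(w)$, which is negative for $\epsilon$ small in terms of $K$. So lemmas (24) and (25) give a regular zero in $W$, and lemma (18) contradicts optimality.

*Case (iii).* By case (i) we may assume that $\varphi$ is quadratic. By (26), $Q(V)=E^2$, and there is $x_0\in V$ with $\varphi(x_0)=-1$ and $Q(x_0)=0$. By lemma (18), no regular zero has $\varphi<0$. After a linear change of $q^1,q^2$ we thus have $b^2(x_0,\cdot)=0$. Put $\ell=b^1(x_0,\cdot)$, and note that $\ell(x_0)=0$. There are three possibilities.

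Suppose first that $\ell=0$. Then $Q(x_0+\epsilon u)=\epsilon^2Q(u)$, so $Q$ maps every open convex cone containing $x_0$ onto $E^2$. On a narrow cone of this kind $\varphi<0$, which contradicts theorem (10).

Suppose next that $\ell\ne0$ and $q^2=\ell a$ for a linear function $a$. Then $a(x_0)=0$, and $a$ is independent of $\ell$ because $q^2$ is indefinite. By hypothesis $\ell$ does not divide $q^1$. So there is $e\in\ker\ell$ with $q^1(e)\neq0$ and $a(e)\ne0$. Take $e'$ with $\ell(e')=1$ and $a(e')=0$. At the point $x_0+\alpha e+\beta e'$,
$$q^1=2\beta+q^1(\alpha e+\beta e'),\qquad q^2=\alpha\beta\,a(e).$$
Near the origin of this plane, $q^1=0$ is the smooth curve $\beta=-\frac12q^1(e)\alpha^2+O(\alpha^3)$. Along it $q^2=-\frac12q^1(e)a(e)\alpha^3+O(\alpha^4)$, which changes sign. The zero $x_0$ is therefore isolated in the plane and has local degree $\pm1$. Lemma (18) contradicts optimality.

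Suppose finally that $\ell\ne0$ and that $\ell$ does not divide $q^2$. Let $V'$ be the hyperplane of $V$ that is $\varphi$-orthogonal to $x_0$. For $u\in V'$ and $x=tx_0+u$,
$$\varphi(x)=-t^2+\varphi(u),\qquad q^1(x)=2t\ell(u)+q^1(u),\qquad q^2(x)=q^2(u).$$
In particular, $q^2$ is indefinite on $V'$. By lemma (19), the points with $b^2(u,\cdot)\ne0$ and $\ell(u)\ne0$ are dense in $\{u\in V'\mid q^2(u)=0\}$. For such a point, the choice $t=-q^1(u)/(2\ell(u))$ makes $x$ a zero of $Q$. This zero is regular, since the derivative of $Q$ sends $x_0$ to $(2\ell(u),0)$ and the derivative of $q^2$ is nonzero. Hence $\varphi(x)\ge0$, and so $\varphi(u)\ge0$.

By density and lemma (7), some form $p=\varphi+\kappa q^2$ is nonnegative on $V'$. Then $\{x\in V\mid p(x)<0\}=D\cup(-D)$, where
$$D=\{tx_0+u\mid u\in V',\ t>p(u)^{1/2}\}$$
is an open convex cone. For small $y$, the point supplied by (26) has $p<0$. Since $Q$ is even, $Q(D)=E^2$. Lemma (20) gives a triangle in $D$ with nonzero winding number. At the zeros of $Q$ in this triangle, $\varphi=p<0$. As $C=E^n$, lemma (18) applies and contradicts optimality. ∎

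## Conclusion

When the cost gradient is nonzero, the zero gradient condition of Messerli and Polak holds unconditionally for two vanishing constraint gradients, and not for three. When the cost gradient vanishes, the step from one to two needs extra hypotheses, such as those of (9)(iii). In higher corank the condition survives under rank or index bounds that leave one Hessian free, or two in the index case with a nonzero cost gradient.

The bounds have the right orders of growth, but we have not determined the best constants. In the limit of large $c$, along multiples of four, they lie between $1/8$ and $6$ for the rank and between $1/2$ and $14$ for the index.

## REFERENCES

1. Messerli, E. J. and Polak, E. "On Second-Order Necessary Conditions of Optimality." Memorandum ERL-M234, Electronics Research Laboratory, University of California, Berkeley, 1967.
2. Avakov, E. R. "Extremum Conditions for Smooth Problems with Equality-Type Constraints." USSR Comput. Math. Math. Phys., Vol. 25, No. 3 (1985), pp. 24–32.
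3. Avakov, E. R., Arutyunov, A. V. and Izmailov, A. F. "Necessary Conditions for an Extremum in a Mathematical Programming Problem." Proc. Steklov Inst. Math., Vol. 256 (2007), pp. 2–25.
4. Agrachev, A. A. and Sachkov, Yu. L. *Control Theory from the Geometric Viewpoint.* Springer, Berlin, 2004.
5. Arutyunov, A. V. "Second-Order Conditions in Extremal Problems. The Abnormal Points." Trans. Amer. Math. Soc., Vol. 350, No. 11 (1998), pp. 4341–4365.
6. Arutyunov, A. V. and Karamzin, D. Yu. "Necessary Optimality Conditions for Abnormal Problems with Geometric Constraints." Zh. Vychisl. Mat. Mat. Fiz., Vol. 47, No. 3 (2007), pp. 364–375.
7. Arutyunov, A. V. and Karamzin, D. Yu. "Regular Zeros of Quadratic Maps and Their Application." Sbornik: Mathematics, Vol. 202, No. 6 (2011), pp. 783–806.
8. Arutyunov, A. V. "Smooth Abnormal Problems in Extremum Theory and Analysis." Russian Math. Surveys, Vol. 67, No. 3 (2012), pp. 403–457.
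9. Agrachev, A. A. "Topology of Quadratic Maps and Hessians of Smooth Maps." J. Soviet Math., Vol. 49 (1990), pp. 990–1013.
10. Arutyunov, A. V. and Zhukovskiy, S. E. "Properties of Surjective Real Quadratic Maps." Sbornik: Mathematics, Vol. 207, No. 9 (2016), pp. 1187–1214.
11. Moré, J. J. "Generalizations of the Trust Region Problem." Optimization Methods and Software, Vol. 2 (1993), pp. 189–209.
12. Dines, L. L. "On the Mapping of Quadratic Forms." Bull. Amer. Math. Soc., Vol. 47 (1941), pp. 494–498.
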